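# The Price of Not Knowing that an MDP is Stationary in PAC RL with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The certainty-equivalence method for PAC reinforcement learning (RL) comes in two versions. One pools its samples across time steps, which is valid if the MDP is stationary. The other keeps the time steps apart, which is always valid. For horizon $H$, the minimax sample complexities of the two settings grow as $H^3$ and $H^4$. Kalyanakrishnan, Shah and Guguloth (2025) show that the gap closes as the mistake probability $\delta$ tends to $0$, and give a matching lower bound on stationary instances. We ask whether, for ordinary values of $\delta$, a learner that is correct on every non-stationary MDP can attain the cubic rate whenever its input happens to be stationary.

Let $\Gamma=|S||A|H^3/\epsilon^2$. (1) We construct a stationary MDP on which every such learner obeys a trade-off. Unless it samples some (state, action, time-step) triple $\tilde\Omega(H^3/\epsilon^2)$ times, the product of its total and its largest per-triple sample counts is $\Omega(\Gamma^2\log\frac1\delta)$. (2) Consequently, learners that sample all triples equally often need $\Omega\big((|S||A|)^{3/2}H^{7/2}\epsilon^{-2}\sqrt{\log(1/\delta)}\big)$ samples at long horizons, whatever their stopping rule. We match this bound up to a constant factor for $\epsilon\le1$. (3) With unequal sampling, MDPs whose dynamics pass through $K$ stationary phases have sample complexity $\tilde\Theta((K+\log\frac1\delta)\Gamma)$ for $\epsilon\le\sqrt H$. The learner needs no knowledge of the phases.

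## 1 Introduction

An agent with a generative model of an unknown Markov Decision Problem (MDP) can sample transitions, fit an empirical model, and act optimally for that model. This is the *certainty-equivalence* method (CEM). Kalyanakrishnan et al. (2025) analyse two variants: CEM-S, for MDPs known to be stationary, and CEM-NS, for arbitrary finite-horizon MDPs. With states $S$, actions $A$, horizon $H$, tolerance $\epsilon$ and mistake probability $\delta$, write

$$m=|S||A|H,\qquad L=\left\lceil\ln\frac1\delta\right\rceil,\qquad \Gamma=\frac{|S||A|H^3}{\epsilon^2}.$$

They prove that CEM-NS needs $O((L+|S|H\log|A|)\Gamma)$ samples. They also prove a lower bound of $\Omega(L\Gamma)$, whose hard instances are all stationary. For very small $\delta$, therefore, it is of no help to know that the MDP is stationary. For fixed $\delta$ the knowledge is worth a factor of about $H$ in the worst case, since $\tilde\Theta(H\Gamma)$ samples are needed on non-stationary MDPs (Li et al., 2024).

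The worst case does not settle what a cautious agent must pay on a benign input. Kalyanakrishnan et al. propose instance-specific bounds for sequential algorithms as future work, and their two settings suggest a first question of this kind. Suppose an agent must be correct on every MDP, but may stop early. How soon can it stop if the MDP is in fact stationary? We find that the answer turns on an assumption they adopt for simplicity: that every (state, action, time-step) triple is sampled equally often.

### 1.1 Contribution

The table gives the sample complexities for $\epsilon\le\sqrt H$, up to powers of $\log m$. The last two rows are our results.

| Must be correct on | Sampling | Actual input | Sample complexity |
|---|---|---|---|
| stationary MDPs | uniform or arbitrary | stationary | $L\Gamma$ |
| all MDPs | uniform | stationary | $(L+\min\{H,\sqrt{mL}\})\Gamma$ |
| all MDPs | arbitrary | $K$ stationary phases | $(L+K)\Gamma$ |

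#### 1.1.1 Lower bound on a stationary MDP

Our main result, Theorem 8, applies to every PAC algorithm, however adaptive. Suppose that on one particular stationary MDP the algorithm draws at most $B$ samples in all, and at most $n$ from any triple. Then either $n=\tilde\Omega(H^3/\epsilon^2)$ or $Bn=\Omega(L\Gamma^2)$.

For uniform sampling at long horizons, this raises the exponent of $H$ in the lower bound of Kalyanakrishnan et al. from $3$ to $7/2$. When $|S||A|\ge H$, it raises the exponent to $4$. A stationary MDP is then as expensive as the worst non-stationary one, up to logarithmic factors.

#### 1.1.2 Matching upper bound for uniform sampling

In Section 4 we give an algorithm that pools its samples and then tests whether the pooling did harm. At long horizons, and for $\epsilon\le1$, it meets the lower bound up to a constant factor in all of $|S|,|A|,H,\epsilon$ and $\delta$.

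#### 1.1.3 Adaptation to the number of phases

In Section 5 we give an algorithm that checks each time step to a randomly chosen precision. It is correct on all MDPs, and for $\epsilon\le\sqrt H$ it uses $\tilde O((L+K)\Gamma)$ samples if the dynamics change $K-1$ times. Theorem 10 gives a matching lower bound. Thus the term $|S|H\log|A|$ above can be replaced by the number of phases of the input, up to logarithmic factors, but not by an algorithm that samples uniformly.

## 2 PAC RL: Problem Statement

### 2.1 Markov Decision Problems

An MDP $M=(S,A,T,R,H)$ has finite sets of states and actions, with $|A|\ge2$, and time steps $[H]=\{0,\dots,H-1\}$. There is no discounting. Each of the $m$ *triples* $c=(s,a,t)$ has a known reward $R(c)\in[0,1]$ and an unknown next-state distribution $T(c)$.

A policy $\pi:S\times[H]\to A$ has value function $V^\pi$, with $V^\pi(\cdot,H)=0$. The optimal value function is $V^\star$. The policy is *$\epsilon$-optimal* if $V^\pi(s,0)\ge V^\star(s,0)-\epsilon$ for all $s$.

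A *phase* of $M$ is a maximal interval of time steps over which $T(\cdot,\cdot,t)$ does not change. The MDP is *stationary* if it has one phase and $R$ does not depend on $t$.

### 2.2 Learning Algorithms

An algorithm repeatedly picks a triple $c$ and receives a fresh sample from $T(c)$. Its choices, including when to stop, may be randomised and may depend on all earlier samples. For $\epsilon\in(0,H)$ and $\delta\in(0,1)$, it is *$(\epsilon,\delta)$-PAC* if on every MDP, stationary or not, it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

The algorithm has *sample complexity at most $B$ on $M$* if, when run on $M$, it stops within $B$ samples with probability at least $1-\delta$. It is *uniform* if it has sampled all triples equally often whenever it stops. The common count may depend on the data.

We write $\ell=\ln(16m)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only powers of $\ell$. All unspecified constants are absolute.

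## 3 Related Work

### 3.1 PAC RL with a Generative Model

Azar et al. (2013) established the cubic dependence on the effective horizon for discounted MDPs, using bounds on the total variance. Agarwal et al. (2020) and Li et al. (2024) widened the admissible range of $\epsilon$. Zurek and Chen (2026) have since determined the discounted complexity under non-adaptive sampling up to constants.

For finite horizons, Sidford et al. (2018) obtain the cubic rate when stationarity is promised and $\epsilon\le1$. Without the promise, Li et al. (2024) prove that CEM-NS needs $O(H\Gamma\log(m/\delta))$ samples. This is also the bound in the recent monograph of Chen et al. (2026). We know of no earlier algorithm that is valid without the promise and attains the cubic rate on all stationary inputs at fixed $\delta$. Nor do we know of a lower bound on such inputs with an exponent of $H$ above $3$.

Lyu et al. (2025) ask a related question for discounted MDPs, where the learner receives an untrusted prediction of the model. They show that even an exact prediction need not improve on the minimax rate.

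We borrow the use of a reference value function, refined in stages, from Sidford et al. (2018). Our hard instance adapts the tree with a waiting state used by Domingues et al. (2021).

### 3.2 Testing and Honest Confidence Sets

A confidence ball that is valid for every mean in $\mathbb R^m$ has squared radius at least of order $\sqrt m$ times the noise variance, even when the true mean is simple (Li, 1989; Baraud, 2004). The exponent $7/2$ has the same origin. Our test follows the risk-estimation approach to such balls (Robins and van der Vaart, 2006). Our lower bound uses random signs, as is standard in testing (Ingster and Suslina, 2003). It must additionally handle adaptive sampling, and make the hidden perturbations matter to the policy.

Checking many items coarsely and a few finely is known as Levin's work-investment strategy (see Goldreich, 2017). Drawing the precision at random resembles the precision sampling of Andoni et al. (2011). Levi et al. (2013) show that testing whether many distributions coincide is easier when the tester chooses which one to sample.

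## 4 Uniform Sampling

We first reduce PAC RL to estimating one-step expectations of a *fixed* function. In the definitions and lemmas of Sections 4 and 5, rewards are divided by $H$, so that all values lie in $[0,1]$. The theorems are stated in the original units.

### 4.1 Backups

Let $f:S\times\{0,\dots,H\}\to\mathbb R$ satisfy $f(\cdot,H)=0$. For $c=(s,a,t)$, let $T_cf$ and $\operatorname{Var}_cf$ be the mean and variance of $f(s',t+1)$ under $s'\sim T(c)$.

**Definition 1.** Let $W$ be such a function with $|W|\le2$, and put $v_c=\operatorname{Var}_cW+1/H$. A table $g$ indexed by triples is an *$\eta$-accurate backup* of $W$ if

$$\sum_{t\in[H]}\ \max_{c\in S\times A\times\{t\}}\frac{(g_c-T_cW)^2}{v_c}\le\eta^2 .$$

A *backup routine* takes $W$, $\eta\in(0,1]$ and $\delta$. On every MDP it stops, and returns an $\eta$-accurate backup with probability at least $1-\delta$.

Put $I=\lceil\log_2(4H/\epsilon)\rceil$ and $\Gamma_0=|S||A|H^2I(\ell+L+I)$. This will be our lower-order term: $\Gamma_0=\tilde O(L\Gamma)$ whenever $\epsilon\le\sqrt H$.

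**Lemma 2 (Backups suffice).** Every backup routine yields an $(\epsilon,\delta)$-PAC algorithm. For $i=0,\dots,I-1$, the algorithm calls the routine at most once, with $\eta_i=2^{-i}/20$ and $\delta_i=2^{i-I-1}\delta$. It draws $O(\Gamma_0)$ further samples, spread equally over the triples.

The proof is in Appendix A. Below we allow routines to fail with probability $O(\delta)$, which is remedied by dividing $\delta$ by a constant.

### 4.2 Standardised Errors

Each routine begins by estimating the $v_c$. Let $\iota=\ell+L$. For independent copies $Y,Y'$ of $W(s',t+1)$, the variable $X=(Y-Y')^2/2\in[0,8]$ has mean $\operatorname{Var}_cW$ and variance at most $8v_c$. Average $O(H\iota)$ copies of it for each triple, and set $w_c=2(\bar X+1/H)$. Since $v_c\ge1/H$, Bernstein's inequality and a union bound give $v_c\le w_c\le3v_c$ for all $c$, with probability at least $1-\delta$.

We condition on such weights. It then suffices to achieve

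$$\sum_t\max_{s,a}\frac{(g_c-T_cW)^2}{w_c}\le\frac{\eta^2}{3}.\tag{1}$$

Let $\bar Y_c$ be the average of $W(s',t+1)$ over $n$ fresh samples from $T(c)$, and let $Z=\sqrt{n/w_c}\,(\bar Y_c-T_cW)$. Then $\mathbb EZ=0$ and $\mathbb EZ^2\le1$. By Bernstein's inequality,

$$\mathbb P\{|Z|\ge z\}\le2\exp\left(-\frac{z^2/2}{1+\frac43z\sqrt{H/n}}\right)\le2e^{-z^2/4}\quad\text{if }n\ge2Hz^2.\tag{2}$$

Put $n_0=\lceil8H\iota\rceil$ and $\tilde Z=Z\,\mathbf 1\{|Z|<2\sqrt\iota\}$. For $n\ge n_0$ and all $z>0$, it follows that

$$\mathbb P\{\tilde Z\ne Z\}\le\frac{\delta}{8m},\qquad \mathbb P\{|\tilde Z|\ge z\}\le2e^{-z^2/4},\qquad \mathbb Ee^{\tilde Z^2/8}\le3,\qquad(\mathbb E\tilde Z)^2\le\frac1m.\tag{3}$$

The third bound comes from integrating the second. The fourth is the Cauchy–Schwarz inequality applied to $\mathbb E[Z\mathbf 1\{\tilde Z\ne Z\}]$.

### 4.3 Pooling and Testing

The simplest routine keeps the time steps apart, as CEM-NS does.

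**Lemma 3 (Plain backup).** Taking $g_c=\bar Y_c$ with $n=n_0+\lceil24(H\ell+L)/\eta^2\rceil$ gives a backup routine.

*Proof.* By (3) and independence across time steps, $\mathbb E\exp\big(\frac18\sum_t\max_{s,a}\tilde Z_c^2\big)\le(3|S||A|)^H\le e^{H\ell}$. Hence $\sum_t\max_{s,a}Z_c^2\le8(H\ell+L)$ except with probability $2\delta$. Dividing by $n$ gives (1). ∎

The *pooled* routine draws three independent batches of $n$ samples from every triple. For $c=(s,a,t)$, it sets $g_c$ to the average of $W(s',t+1)$ over all $nH$ first-batch samples of $(s,a)$, whatever their time step. The other two batches give unpooled averages $\bar Y_c$ and $\bar Y_c'$, from which it computes

$$\Phi=n\sum_c\frac{(\bar Y_c-g_c)(\bar Y'_c-g_c)}{w_c}.$$

If $\Phi\le n\eta^2/12$, it returns $g$. Otherwise it runs the plain routine.

**Lemma 4 (Pooled backup).** Let $\kappa=\sqrt{mL}+|S||A|L$ and $n=n_0+\lceil C\kappa/\eta^2\rceil$, for a sufficiently large constant $C$. Then the pooled routine is a backup routine. On a stationary MDP, it resorts to the plain routine with probability $O(\delta)$.

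The proof is in Appendix B. The expensive part is the test. If stationarity is promised, the test can be dropped. By (3), the left side of (1) is then at most $4\iota/n$ with probability at least $1-\delta$, so $n=n_0+\lceil12\iota/\eta^2\rceil$ suffices. This gives the upper bound in the first row of our table.

**Theorem 5 (Sample complexity with uniform sampling).** There is a uniform $(\epsilon,\delta)$-PAC algorithm whose sample complexity on every stationary MDP is

$$O\big(\sqrt{mL}\;\Gamma+\Gamma_0\big)\ \text{ if }|S||A|L\le H,\qquad O\big((H\ell+L)\Gamma+\Gamma_0\big)\ \text{ otherwise.}$$

*Proof.* Apply Lemma 2 with the pooled routine in the first case, where $\kappa\le2\sqrt{mL}$, and with the plain routine in the second. We have $\eta_i^{-2}=O(4^{i-I}H^2/\epsilon^2)$ and $\ln(1/\delta_i)=O(L+I-i)$. The terms containing $\eta_i^{-2}$ therefore sum to at most a constant times the last one. The terms of order $H\iota$ per triple sum to $O(\Gamma_0)$. ∎

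## 5 Non-Uniform Sampling

A few time steps with large errors can be caught by sampling every time step lightly. Many time steps with small errors can be caught by sampling a few random time steps heavily. The next routine does both.

### 5.1 Anchors and Audits

If $L\ge H$, we use the plain routine. Otherwise, compute the weights $w_c$ and put

$$x_0=\frac{\eta^2}{6H},\qquad\lambda_k=\frac{48(k+L)\ell}{\eta^2}.$$

An *anchor* at time $t$ consists of $\lceil64\ell/x_0\rceil$ samples from each triple at time $t$. For any triple $(s,a,t')$, the anchor *proposes* the average of $W(s',t'+1)$ over its samples of $(s,a)$.

The *audited* routine starts with $t=0$, $k=1$ and an anchor at time $0$. While $t<H$, it performs the following *audit*.

1. For the triples $c$ at time $t$, set $g_c$ to the proposal of the current anchor.
2. Draw $U$ uniformly from $(0,1)$ and set $x=\max\{x_0,U/\lambda_k\}$.
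3. For each triple $c$ at time $t$, compute $\bar Y_c$ from $n=n_0+\lceil64\ell(1/x+\lambda_k)\rceil$ fresh samples.
4. If $(\bar Y_c-g_c)^2/w_c\le x/4$ for all these triples, the audit *passes*. Increase $t$ by one.
5. Otherwise the audit *fails*. If $k=3(H+L)$, give up and return an arbitrary table. If not, increase $k$ by one and replace the anchor by a new one at time $t$.

### 5.2 Guarantee

**Lemma 6 (Audited backup).** The audited routine is a backup routine. On an MDP with $K$ phases, except with probability $O(\delta)$, it draws

$$O\left(\frac{H(K+L)\ell^3}{\eta^2}+Hn_0\right)$$

samples for each (state, action) pair, summed over the time steps.

The proof is in Appendix C. Applying Lemma 2, and summing over the calls as in Theorem 5, gives the following.

**Theorem 7 (Adaptation to the number of phases).** There is an $(\epsilon,\delta)$-PAC algorithm whose sample complexity on every MDP is $O\big((K+L)\ell^3\Gamma+\Gamma_0\big)$, where $K$ is the number of phases of that MDP.

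## 6 Sample-Complexity Lower Bounds

Let $d=\lceil\log_{|A|}|S|\rceil+1$. In this section we assume

$$|S|\ge4,\qquad H\ge2^{24}d,\qquad\epsilon\le2^{-12}H,\qquad\delta\le1/64.$$

We have made no attempt to optimise constants.

**Theorem 8 (Total versus peak sample count).** There is a stationary MDP $M_0$, depending only on $S$, $A$ and $H$, with the following property. Suppose that an $(\epsilon,\delta)$-PAC algorithm, with probability at least $1/2$ on $M_0$, stops after at most $B$ samples in all and at most $n$ from any one triple. Then

$$n\ge2^{-32}\frac{H^3}{d\,\epsilon^2}\qquad\text{or}\qquad Bn\ge2^{-44}\,\Gamma^2\ln\frac1\delta .$$

The proof is in Appendix D. In outline, we cut the horizon into short blocks and hide at most one slightly perturbed triple in each, with a random sign. A policy that visits the favourable triples gains $2\epsilon$, but an algorithm with small $n$ cannot find them. The algorithm may therefore stop on $M_0$ only after ruling out their presence. The random signs cancel the first-order evidence, so the information in a sample is only proportional to the number of samples taken from the same triple. This produces the product $Bn$.

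**Corollary 9 (The price of uniform sampling).** Every uniform $(\epsilon,\delta)$-PAC algorithm has sample complexity $\Omega\big(\min\{H/d,\sqrt{mL}\}\,\Gamma\big)$ on $M_0$. If $\epsilon\le1$ and $H\ge d^2|S||A|L$, the best sample complexity that such an algorithm can guarantee on all stationary MDPs is

$$\Theta\left(\frac{(|S||A|)^{3/2}H^{7/2}}{\epsilon^2}\sqrt{\log\frac1\delta}\right).$$

*Proof.* For the lower bound, take $n=B/m$ in Theorem 8. Under the extra conditions, $\sqrt{mL}\le H/d$ and $\Gamma_0=O(\Gamma\log^2H)=O(\sqrt{mL}\,\Gamma)$. Theorem 5 then matches the lower bound. ∎

**Theorem 10 (The price of phases).** Let $1\le K\le H$. Suppose that on every MDP with at most $K$ phases, an algorithm has sample complexity at most $B$ and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Then $B=\Omega((K+L)\Gamma)$.

The proof, in Appendix E, uses standard bandit arguments. Its $L\Gamma$ term is the version for policies of the lower bound of Kalyanakrishnan et al. (2025). Since $d=O(\ell)$, Theorems 5, 7 and 10 and Corollary 9 together establish the last two rows of the table in Section 1.1.

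Neither alternative in Theorem 8 can be improved substantially. The uniform algorithm attains the second up to a constant in the range of Corollary 9. For the first, fix $\delta$ and take $\epsilon\le\sqrt H$. On $M_0$ the audited algorithm has $B=\tilde O(\Gamma)$ and $n=\tilde O(H^3/\epsilon^2)$. It thus violates the second alternative once $|S||A|$ exceeds a fixed power of $\ell$, while meeting the first up to logarithmic factors.

## 7 Conclusion

We have determined how far the cubic rate of Kalyanakrishnan et al. (2025) extends beyond the small-$\delta$ regime on stationary inputs. Under uniform sampling it does not extend: certifying that pooling was harmless raises the exponent of the horizon to $7/2$, and to $4$ when there are many states and actions. Unequal sampling restores the cubic rate, and each change in the dynamics then costs about as much as one more stationary MDP.

Some gaps remain. (1) Our upper bounds carry the additive term $\Gamma_0$, so they are guaranteed to match the lower bounds only for $\epsilon\le\sqrt H$. (2) They use non-negative rewards, whereas Kalyanakrishnan et al. allow signed rewards with a bounded sum. (3) We have shown that Theorem 8 is tight at its two ends, but not for intermediate values of $n$.

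## Appendix A: Proof of Lemma 2

Rewards are scaled so that $R\ge0$ and $V^\star\le1$. The target tolerance is $\epsilon/H$.

Given a policy $\pi$ and a starting point $(s,t)$, let $\langle h\rangle$ be the expected sum of $h(c)$ over the triples visited from time $t$ onwards. Let $\Delta=V^\star(s,t)-V^\pi(s,t)\in[0,1]$. A function of (state, time-step) is read as a function of triples by ignoring the action. The gap $G=V^\star-R-TV^\star$ is non-negative, and $\langle G\rangle=\Delta$.

### A.1 Total Variance

Suppose $|f|\le\rho$, $f(\cdot,H)=0$, and $Tf-f\le h$ with $h\ge0$. Then

$$\langle\operatorname{Var}f\rangle\le\rho^2+4\rho\langle h\rangle.\tag{4}$$

Indeed, $F=\rho-f$ lies in $[0,2\rho]$ and satisfies $F-TF\le h$, so $F^2-(TF)^2\le4\rho h$. Hence $\operatorname{Var}f\le T(F^2)-F^2+4\rho h$. The first two terms telescope to at most $\rho^2$.

In particular $\langle\operatorname{Var}V^\star\rangle\le1$, since $TV^\star\le V^\star$.

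### A.2 Good Tables

For a table $q$ on triples, put $W(s,t)=\max_aq(s,a,t)$ and $W(\cdot,H)=0$. Put $e=W-V^\star$ and $\theta=R+TW-q$. Call $q$ *$\rho$-good* if $\langle|\theta|\rangle\le\rho+\Delta/2$ for every policy and starting point. The zero table is $1$-good.

We claim that if $q$ is $\rho$-good, then its greedy policy is $4\rho$-optimal, and

$$|e|\le\rho,\qquad\langle\operatorname{Var}e\rangle\le5\rho^2+6\rho\Delta\quad\text{for every policy and starting point.}\tag{5}$$

By telescoping, $V^\pi-W=\langle\theta+q-W\rangle\le\langle\theta\rangle$, with equality for the greedy policy. An optimal policy gives $V^\star-W\le\rho$. The greedy policy gives $W-V^\pi\le\rho+\Delta/2$. Adding the two, we find $\Delta\le4\rho$ for the greedy policy. The second inequality also gives $W-V^\star\le\rho-\Delta/2\le\rho$.

Finally, $Te-e=(R+TW-W)+G\le|\theta|+G$. Applying (4) completes the proof of (5). The whole argument applies equally to the time steps from any given one onwards.

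### A.3 Halving the Error

Let $q$ be $\rho$-good with $\rho=2^{-i}$, so that $|W|\le2$. (If the algorithm ever finds that this bound on $W$ is violated, it stops with an arbitrary policy.) Obtain a $(\rho/20)$-accurate backup $g$ of $W$. Next, form empirical distributions $\widehat T$ from $O(H(\ell+\ln(1/\delta_i)))$ fresh samples per triple. Backwards in time, compute

$$q'(c)=R(c)+g_c+\widehat T_cf,\qquad\text{where } f=W'-W .$$

Primes denote the objects belonging to $q'$. Thus $\theta'=(TW-g)+(T-\widehat T)f$.

The function $f(\cdot,t+1)$ is independent of the fresh samples at time $t$. By Bernstein's inequality and a union bound, with probability at least $1-\delta_i$ every $c=(s,a,t)$ satisfies

$$|(T_c-\widehat T_c)f|\le\frac1{64}\left(\sqrt{\frac{\operatorname{Var}_cf}{H}}+\frac{\|f(\cdot,t+1)\|_\infty}{H}\right).\tag{6}$$

We show that $q'$ is then $(\rho/2)$-good.

For the first part of $\theta'$, note that $\langle v\rangle\le2\langle\operatorname{Var}V^\star\rangle+2\langle\operatorname{Var}e\rangle+1\le25$. The Cauchy–Schwarz inequality and Definition 1 give $\langle|TW-g|\rangle\le5\rho/20=\rho/4$.

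For the second part, use backward induction on the starting time $t$. Suppose the claim holds for all later starting times. By (5), $|e'|\le\rho/2$ at those times, so $|f|\le3\rho/2$ there.

Now start at time $t$. The first step contributes at most $\rho^2/4$ to $\langle\operatorname{Var}e'\rangle$. The expected suboptimality at time $t+1$ is at most $\Delta$. Applying (5) to $q'$ from time $t+1$ therefore gives $\langle\operatorname{Var}e'\rangle\le\frac32\rho^2+3\rho\Delta$. Since $f=e'-e$,

$$\langle\operatorname{Var}f\rangle\le2\langle\operatorname{Var}e\rangle+2\langle\operatorname{Var}e'\rangle\le13\rho^2+18\rho\Delta .$$

In (6), use $\sqrt{\operatorname{Var}_cf/H}\le\operatorname{Var}_cf/(2\rho)+\rho/(2H)$. This gives

$$\langle|(T-\widehat T)f|\rangle\le\frac1{64}\left(\frac{13}2\rho+9\Delta+2\rho\right)\le\frac\rho4+\frac\Delta2 .$$

Hence $\langle|\theta'|\rangle\le\rho/2+\Delta/2$, which completes the induction.

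The algorithm starts from the zero table, performs $I$ such stages, and returns the greedy policy. Its suboptimality is at most $4\cdot2^{-I}\le\epsilon/H$, except with probability $2\sum_i\delta_i\le\delta$. The samples used for $\widehat T$ number $O(\Gamma_0)$. ∎

## Appendix B: Proof of Lemma 4

Condition on the first batch, and put $\mu_c=\sqrt{n/w_c}\,(T_cW-g_c)$. Then $\Phi=\sum_c(\mu_c+Z_c)(\mu_c+Z'_c)$. By (3), except with probability $\delta$ we may replace every $Z$ by $\tilde Z$.

Write $\mu+\tilde Z=\nu+\zeta$ and $\mu+\tilde Z'=\nu+\zeta'$, with $\zeta$ and $\zeta'$ centred. By (3), the Euclidean norm $\|\nu-\mu\|$ is at most $1$. The $2m$ coordinates of $\zeta$ and $\zeta'$ are independent, and their sub-Gaussian norms are bounded by an absolute constant.

For such vectors, Hoeffding's inequality and Bernstein's inequality for products of sub-Gaussian variables (Vershynin, 2018, Theorem 2.6.3, Lemma 2.7.7 and Theorem 2.8.1) give, with probability at least $1-\delta$,

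$$|\nu\cdot(\zeta+\zeta')|+|\zeta\cdot\zeta'|=O\big(\|\nu\|\sqrt L+\sqrt{mL}+L\big).$$

Now $\Phi=\|\nu\|^2+\nu\cdot(\zeta+\zeta')+\zeta\cdot\zeta'$, and $\big|\|\nu\|^2-\|\mu\|^2\big|\le2\|\mu\|+1$. By the AM–GM inequality there is a constant $C'$ such that, except with probability $2\delta$,

$$\big|\Phi-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C'\kappa.\tag{7}$$

**Any MDP.** Take $C\ge12C'$. If (7) holds and the test accepts, then $\|\mu\|^2\le2\Phi+2C'\kappa\le n\eta^2/3$. The left side of (1) is at most $\|\mu\|^2/n$, so (1) holds. If the test rejects, Lemma 3 applies.

**Stationary MDPs.** Now $g_c$ is an average over $nH$ independent samples from $T(c)$. Let $Z_c^\circ$ be its standardised error, so that

$$\|\mu\|^2=\frac1H\sum_c(Z_c^\circ)^2=|S||A|\cdot\frac1m\sum_c(Z_c^\circ)^2 .$$

The $Z^\circ_c$ are dependent. We handle this by convexity, as Kalyanakrishnan et al. (2025) do for their batches of worlds. Jensen's inequality and (3) give $\mathbb E\exp\big(\frac1{8m}\sum_c(\tilde Z^\circ_c)^2\big)\le3$. Hence, except with probability $2\delta$,

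$$\|\mu\|^2\le8|S||A|(L+\ln3)\le17\kappa.$$

By (7), $\Phi\le(26+C')\kappa$. The test accepts if $C\ge12(26+C')$. ∎

## Appendix C: Proof of Lemma 6

If $L\ge H$, the claim follows from Lemma 3. Assume $L<H$. There are then at most $H+3(H+L)\le7H$ audits.

### C.1 Few Audits Fail

Call an anchor *poor* if its proposal for some triple $c$ in its own phase has $(g_c-T_cW)^2/w_c>x_0/16$. Call an audit *noisy* if one of its triples has $(\bar Y_c-T_cW)^2/w_c>x/16$.

Either event requires a standardised error of at least $2\sqrt\ell$. By (2), given the past, an anchor is poor with probability at most $2me^{-\ell}=1/8$. Likewise, an audit is noisy with probability at most $1/(8H)$.

By the triangle inequality, an audit can fail only if it is noisy, or its anchor is poor, or its anchor belongs to an earlier phase. Each failure discards the anchor. So each poor anchor accounts for at most one failure, and anchors from earlier phases account for at most $K-1$.

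Put $k^\star=3(K+L)$. Follow the run until it ends or has its $k^\star$-th failure, and let $X$ count the poor anchors and noisy audits. This part of the run has at most $k^\star$ anchors and $H+k^\star$ audits. The conditional probabilities of the counted events therefore sum to at most $k^\star/4+1/8$, which gives $\mathbb E2^X\le e^{k^\star/4+1/8}$. Hence

$$\mathbb P\{k^\star\text{ audits fail}\}\le\mathbb P\{X\ge k^\star-K+1\}\le e^{k^\star/4+1/8}\,2^{-(k^\star-K+1)}\le e^{-L}\le\delta .$$

Every MDP has $K\le H$, so the routine gives up with probability at most $\delta$.

### C.2 Audits that Pass Let Little Error Through

Condition on the history before an audit. Let $z$ be the largest value of $(g_c-T_cW)^2/w_c$ at the current time step, attained at a triple $c$. Put $y=\lambda_kz$. Call a pass *clean* if the audit's standardised error at $c$ satisfies $Z=\tilde Z$. By (3), all passes are clean except with probability $7H\delta/(8m)\le\delta$.

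Suppose $z>x_0$, and let $P$ be the probability of a clean pass. The event $x<z$ has probability $\min\{1,y\}$. On this event, a clean pass requires

$$|\tilde Z|\ge\sqrt n\,(\sqrt z-\sqrt x/2)\ge\sqrt{nz}/2 .$$

By (3), this has conditional probability at most $2e^{-nz/16}\le2e^{-4\ell(1+y)}\le\frac12e^{-y}$. Thus $P\le1-y/2$ if $y\le1$, and $P\le e^{-y}$ otherwise. In both cases $P\le e^{-y/2}$.

Put $\beta_k=L/(2(k+L))$, and give each audit a multiplier:

- $e^{\beta_ky/2}=e^{12L\ell z/\eta^2}$ for a clean pass with $z>x_0$;
- $1$ for a pass with $z\le x_0$;
- $1-\beta_k$ in all other cases.

Each multiplier has conditional mean at most $1$. This is clear if $z\le x_0$. If $z>x_0$, the mean is at most $P^{1-\beta_k}+(1-P)(1-\beta_k)$, which is at most $1$ by the concavity of $P\mapsto P^{1-\beta_k}$. By Markov's inequality, the product of all the multipliers is at most $e^L$, except with probability $\delta$.

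There is at most one failure for each $k$, and $1-\beta_k\ge e^{-2\beta_k}$. Moreover,

$$\sum_{k=1}^{3(H+L)}2\beta_k\le L\ln\frac{3H+4L}{L}\le L\ln(7H)\le L\ell .$$

Suppose all passes are clean and the product is at most $e^L$. Summing over the passes with $z>x_0$ then gives $12L\ell\eta^{-2}\sum z\le L+L\ell$, and so $\sum z\le\eta^2/6$. The other passes contribute at most $Hx_0=\eta^2/6$. Unless the routine gives up, every time step has exactly one pass, and (1) follows.

### C.3 Counting Samples

Suppose $k\le k^\star$ throughout, and fix a (state, action) pair. The anchors use $O(k^\star H\ell/\eta^2)$ of its samples. Let $U_1,\dots,U_{7H}$ be the uniform variables of the audits, drawn in advance. The audits use at most

$$7H(n_0+1+64\ell\lambda_{k^\star})+64\ell\sum_{j=1}^{7H}\min\{1/x_0,\ \lambda_{k^\star}/U_j\}$$

samples. The summands are independent and lie in $[0,1/x_0]$. Since $1/(x_0\lambda_{k^\star})\le H$, each has mean at most $\lambda_{k^\star}(1+\ln H)\le\ell\lambda_{k^\star}$.

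By the Chernoff bound, their sum is at most $14H\ell\lambda_{k^\star}+L/x_0$, except with probability $\delta$. Substituting $\lambda_{k^\star}=O((K+L)\ell/\eta^2)$ gives the stated bound. ∎

## Appendix D: Proof of Theorem 8

Rewards are again in their original units. We use a consequence of the data-processing inequality. If $\mathbb P(E)\ge1/2$, then $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\frac12\ln\frac1{\mathbb P'(E)}-\ln2$. Equivalently,

$$\mathbb P'(E)\ge\tfrac14\,e^{-2\,\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{8}$$

### D.1 Family of MDPs

Put

$$J=\left\lfloor\frac H{4d}\right\rfloor,\qquad p=\frac1{2J},\qquad\alpha=\frac{256\,\epsilon}H,\qquad\chi=p\alpha^2 .$$

Then $\alpha<1$, $J\ge2^{22}$ and $J\ge H/(8d)$. In particular, $\chi\le2^{18}d\epsilon^2/H^3$.

There is an absorbing *good* state with reward $1$, and an absorbing *bad* state with reward $0$. All other states have reward $1/2$. One of them is the *hub*. The rest are numbered $0,\dots,|S|-4$ and form a tree with root $0$. The children of node $i$ are those of $|A|i+1,\dots,|A|i+|A|$ that exist. The tree has depth at most $d-1$, and at least $(|S|-3)/2\ge|S|/8$ leaves.

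Given numbers $\xi_c\in\{-1,0,1\}$ for the triples at leaves, the MDP $M_\xi$ has the following transitions.

1. At the hub, one action leads to the root. The others stay at the hub.
2. At an internal node, the $a$-th action leads to the $a$-th child, or to the hub if that child does not exist.
3. A leaf triple $c$ leads to the good state with probability $p(1+\alpha\xi_c)/2$, to the bad state with probability $p(1-\alpha\xi_c)/2$, and to the hub otherwise.

The choice $\xi=0$ gives the stationary MDP $M_0$.

Until it is absorbed, a policy $\pi$ started at the hub follows a fixed route that does not depend on $\xi$. Let $c_1,c_2,\dots$ be the leaf triples on this route, at times $t_1<t_2<\dots$. Then

$$V^\pi_\xi(\mathrm{hub},0)=\frac H2+\frac{p\alpha}2\sum_i(1-p)^{i-1}(H-1-t_i)\,\xi_{c_i}.\tag{9}$$

For $j=0,\dots,J-1$, *window $j$* is the set of leaf triples with $2dj+d\le t<2d(j+1)$. All windows have the same size $u\ge|S||A|d/8$.

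We draw $\xi$ at random, independently across windows. With probability $1/2$, a window is left unperturbed. Otherwise, one of its triples is chosen uniformly and given a uniformly random sign. All other $\xi_c$ are $0$.

**Lemma 11 (No policy suits many instances).** Any fixed policy is $\epsilon$-optimal for $M_\xi$ with probability at most $2e^{-J/2^{13}}$.

*Proof.* From the hub at time $2dj$, an agent can wait and then reach any chosen triple of window $j$, without passing through another leaf. Unless absorbed, it is back at the hub by time $2d(j+1)$. So there is a policy whose route contains exactly those leaf triples with $\xi_c=1$.

On this route, $(1-p)^{i-1}\ge1/2$ and $H-1-t_i\ge H/2$. Each such triple therefore adds at least $p\alpha H/8=16\epsilon/J$ to (9). Their number is $\mathrm{Binomial}(J,1/4)$, and by Hoeffding's inequality it is at least $J/8$ except with probability $e^{-J/32}$. In that case $V^\star_\xi(\mathrm{hub},0)\ge H/2+2\epsilon$.

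For a fixed policy, the contributions of the $J$ windows to (9) are independent and centred. Each is at most $p\alpha H/2=64\epsilon/J$ in absolute value. By Hoeffding's inequality, their sum reaches $\epsilon$ with probability at most $e^{-J/2^{13}}$. ∎

### D.2 Information from One Triple

We may take $B$ and $n$ to be integers. Truncate the algorithm, so that it halts without output when it is about to exceed either limit. Let $\mathbb P_\xi$ be the law of the truncated run on $M_\xi$, including its internal randomness. Let $N_c$ be the number of samples it draws from $c$.

Code the $i$-th sample of a leaf triple $c$ as $Y_{c,i}=1,-1$ or $0$, for the good state, the bad state and the hub respectively. Under $\mathbb P_0$ it has mean $0$ and second moment $p$. The likelihood ratio of $\mathbb P_\xi$ to $\mathbb P_0$ is

$$\Lambda_\xi=\prod_c\prod_{i\le N_c}(1+\alpha\xi_cY_{c,i}).$$

Averaging the factor of $c$ over its two signs gives

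$$\Psi_c=\frac12\prod_{i\le N_c}(1+\alpha Y_{c,i})+\frac12\prod_{i\le N_c}(1-\alpha Y_{c,i})\ \ge\ 0 .$$

**Lemma 12 (A hidden sign leaks slowly).** Under $\mathbb P_0$, the variables $\Psi_c$ have mean $1$ and are uncorrelated. If $\chi n\le1/2$, then

$$\mathbb E_0(\Psi_c-1)^2\le4\chi^2n\,\mathbb E_0N_c .$$

*Proof.* Fix $c$ and drop it from the notation. Let $F_i$ and $D_i$ be half the sum and half the difference of the two products after $i$ samples. Then $F_0=1$, $D_0=0$, $\Psi=F_N$, and

$$F_{i+1}=F_i+\alpha Y_{i+1}D_i,\qquad D_{i+1}=D_i+\alpha Y_{i+1}F_i .$$

Evaluate $F$ and $D$ at the current number of samples of $c$ as the run proceeds. This gives two martingales over at most $B$ steps, which move only when $c$ is sampled. Martingales belonging to different triples never move at the same step. This proves the first claim.

Let $\phi=\mathbb E_0(F_N-1)^2$ and $\psi=\mathbb E_0D_N^2$. By the orthogonality of martingale increments,

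$$\phi=\chi\sum_{i=0}^{n-1}\mathbb E_0[\mathbf 1\{N>i\}D_i^2],\qquad\psi=\chi\sum_{i=0}^{n-1}\mathbb E_0[\mathbf 1\{N>i\}F_i^2].$$

Apply optional stopping at the $i$-th sample of $c$, or at the end of the run if that comes first. It gives

$$\mathbb E_0[\mathbf 1\{N>i\}D_i^2]\le\psi,\qquad\mathbb E_0[\mathbf 1\{N>i\}(F_i-1)^2]\le\phi .$$

Thus $\phi\le\chi n\psi$. Using $F_i^2\le2+2(F_i-1)^2$, we also get $\psi\le2\chi\,\mathbb E_0N+2\chi n\phi$. Together these give $\phi\le2\chi^2n\,\mathbb E_0N+\phi/2$. ∎

### D.3 Completing the Proof

If $\chi n>2^{-14}$, the first alternative of the theorem holds. Assume from now on that $\chi n\le2^{-14}$.

Let $\overline{\mathbb P}$ be the average of $\mathbb P_\xi$ over $\xi$. Let $E$ be the event that the truncated run returns a policy, so that $\mathbb P_0(E)\ge1/2$.

**Step 1: the event $E$ is unlikely under $\overline{\mathbb P}$.** Under $\mathbb P_0$, each sample of a perturbed triple multiplies $\Lambda_\xi^2$ by a factor with conditional mean $1+\chi$. There are at most $nJ$ such samples. Hence $\mathbb E_0\Lambda_\xi^2\le e^{\chi nJ}\le e^{J/2^{14}}$.

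Let $E_\xi\subseteq E$ be the event that the returned policy is $\epsilon$-optimal for $M_\xi$. Under $\mathbb P_0$, the output is independent of $\xi$. By the Cauchy–Schwarz inequality and Lemma 11, with the outer expectation taken over the random $\xi$,

$$\mathbb E\,\mathbb P_\xi(E_\xi)=\mathbb E\,\mathbb E_0[\Lambda_\xi\mathbf 1_{E_\xi}]\le\sqrt{e^{J/2^{14}}\cdot2e^{-J/2^{13}}}=\sqrt2\,e^{-J/2^{15}} .$$

The PAC guarantee gives $\mathbb P_\xi(E\setminus E_\xi)\le\delta$ for every $\xi$. Therefore

$$\overline{\mathbb P}(E)\le\delta+\sqrt2\,e^{-J/2^{15}}.\tag{10}$$

**Step 2: the laws $\mathbb P_0$ and $\overline{\mathbb P}$ are close.** Since $\xi$ is independent across windows,

$$\frac{d\overline{\mathbb P}}{d\mathbb P_0}=\prod_{j=0}^{J-1}(1+X_j),\qquad X_j=\frac1{2u}\sum_{c\in\text{window }j}(\Psi_c-1)\ \ge\ -\frac12 .$$

For $x\ge-1/2$ we have $-\ln(1+x)\le-x+x^2$. By Lemma 12, the divergence $\mathcal D=\mathrm{KL}(\mathbb P_0\,\|\,\overline{\mathbb P})$ satisfies

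$$\mathcal D\le\sum_j\mathbb E_0X_j^2\le\frac{\chi^2n}{u^2}\sum_{c\text{ in a window}}\mathbb E_0N_c\le\frac{\chi^2n}{u^2}\min\{B,\ Jun\}.\tag{11}$$

**Step 3: comparison.** The second bound in (11) gives $\mathcal D\le J/2^{28}$. Since $J\ge2^{22}$, it follows that $\sqrt2\,e^{-J/2^{15}}\le\frac18e^{-2\mathcal D}$.

Combining this with (8) and (10) gives $\delta\ge\frac18e^{-2\mathcal D}$. Hence

$$\mathcal D\ge\frac12\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta .$$

Finally, $u/\chi\ge2^{-21}\Gamma$. The first bound in (11) now yields

$$Bn\ge\frac{u^2}{4\chi^2}\ln\frac1\delta\ge2^{-44}\,\Gamma^2\ln\frac1\delta .\qquad∎$$

## Appendix E: Proof of Theorem 10

### E.1 Family of MDPs

Keep the good and bad states and the rewards of Appendix D. Now set

$$p=\frac1{2H},\qquad\alpha=\frac{2048\,\epsilon}H\le\frac12,\qquad\chi=p\alpha^2=\frac{2^{21}\epsilon^2}{H^3}.$$

At each of the other $S'=|S|-2$ states, a triple $c$ leads to the good and bad states with probabilities $p(1\pm\alpha\xi_c)/2$, and otherwise leaves the state unchanged. Here $\xi_c\in\{0,1\}$. At each state and time step, at most one action has $\xi_c=1$, and we call it *favoured*.

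Let $H'=\lfloor H/2\rfloor$. As in (9), playing the favoured action at time $t$ adds $\frac{p\alpha}2(1-p)^t(H-1-t)$ to the value of the state at time $0$. For $t<H'$, this is at least $128\epsilon/H$. So a policy is not $\epsilon$-optimal if, at some state, it misses the favoured action on more than $H/128$ of the first $H'$ time steps.

For one sample, the divergence of an unfavoured triple's distribution from a favoured one's is $-\frac p2\ln(1-\alpha^2)\le\chi$.

Truncate the algorithm at $B$ samples, returning an arbitrary policy if it has not stopped. It now errs with probability at most $2\delta$ on every MDP with at most $K$ phases.

### E.2 The Term $K\Gamma$

Put $K'=\min\{K,H'\}$ and $h=\lfloor H'/K'\rfloor$, so that $K'h\ge H/8$. Cut $[H]$ into $K'$ intervals starting at times $0,h,\dots,(K'-1)h$. Call the first $h$ steps of each interval *counted*.

Independently for each non-absorbing state $s$ and interval $j$, make the following choice. With probability $1/2$, favour no action. Otherwise, favour one uniformly chosen action throughout the interval. The resulting MDP has at most $K$ phases.

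Let $F$ be the fraction of the $S'K'h$ counted (state, time-step) pairs at which a favoured action exists and the output misses it. If $F>1/16$, the output is not $\epsilon$-optimal. Hence $\mathbb EF\le1/16+2\delta<1/8$.

Let $N_{s,j,a}$ count the samples of $(s,a)$ in interval $j$. Compare the law of the run given that $(s,j)$ has no favoured action with its law given that $a$ is favoured there. The first condition has probability $1/2$, so the divergence of the first law from the second is at most $2\chi\,\mathbb EN_{s,j,a}$.

Now consider the probability that the output plays $a$ at a random counted step of $(s,j)$, given that $a$ is favoured. Under the first law, the corresponding probabilities sum to $1$ over $a$. By the inequalities of Pinsker and Jensen, the average of this probability over $(s,j,a)$ is at most

$$\frac1{|A|}+\sqrt{\frac{\chi B}{S'K'|A|}} .$$

If $\chi B\le S'K'|A|/16$, this is at most $3/4$. Then $\mathbb EF\ge1/8$, a contradiction. Thus $B=\Omega(K\Gamma)$.

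### E.3 The Term $L\Gamma$

Let $E_{s,a}$ be the event that the output plays $a$ at $s$ on at most half of the first $H'$ time steps. For fixed $s$, the complements of these events are disjoint. So when $\xi=0$, at least $|A|-1$ actions have $\mathbb P_0(E_{s,a})\ge1/2$.

On the stationary MDP that favours only $a$ at $s$, the event $E_{s,a}$ has probability at most $2\delta$. Let $N_{s,a}$ count all samples of $(s,a)$. For each of the pairs above, (8) gives

$$\chi\,\mathbb E_0N_{s,a}\ge\frac12\ln\frac1{8\delta}\ge\frac14\ln\frac1\delta .$$

Summing over these pairs, of which there are at least $S'(|A|-1)$, gives $B=\Omega(L\Gamma)$. ∎
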